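# Last Departures and Scrubbing in Real-time Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time heuristic search agent moves toward a goal using local information and revises its heuristic on the way. Sturtevant and Bulitko (2016) proved that LRTA\*, with ties broken in favor of backtracking, needs asymptotically more moves than there are states to escape a deep heuristic depression in a polynomial state space. We give a short proof of their theorem under the same assumptions. The proof examines only the agent's last departure from each state on its final route. One chain of inequalities then bounds the number of visits to each state of an arbitrary search graph, and the theorem follows by counting states.

## 1. Introduction

Real-time heuristic search studies agents that must move before they have a complete plan. The standard example, LRTA\* (Korf, 1990), steps to the most promising neighbor and updates the heuristic value of the state it leaves. Where the heuristic is misleading, the agent may cross the same region again and again, a behavior called *scrubbing*.

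Sturtevant and Bulitko (2014, 2016) gave conditions under which this must happen. Consider a $d$-dimensional state space of radius $r$ in which the agent has to leave a heuristic depression of depth proportional to $r$. Their main theorem (2016, Corollary 2) says that, under their tie-breaking schema, the agent makes $\Omega(r^{d+1})$ moves although there are only $O(r^d)$ states. They prove it by tracking the heuristic along the agent's changing route, estimating the total learning by an integral, and converting learning into travel.

Our contribution is a simpler proof. We start from the finished run and inspect one move for each state of the final route. This replaces the case analysis and the induction on routes. We then count visits directly, so neither total learning nor integration is needed. The conclusion is also slightly more precise: a constant fraction of all states are each visited $\Omega(r)$ times.

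Section 2 fixes the model and Section 3 reviews earlier work. Section 4 contains the proof. Section 5 shows that two of the definitions cannot be loosened, and Section 6 concludes.

## 2. Problem Formulation

We use the model of Sturtevant and Bulitko (2016). A *search problem* consists of a finite undirected graph $(S,E)$, a start $s_0$, a goal $s_g$ reachable from it, and an initial heuristic $h_0$. Every edge costs 1 (**Assumption 1**). We write $N(s)$ for the neighbors of $s$ and $h^*(a,b)$ for the distance between $a$ and $b$. The heuristic takes non-negative integer values (**Assumption 2**), vanishes at the goal, and is *consistent*: $|h_0(a)-h_0(b)|\le h^*(a,b)$ for all $a,b$.

The agent runs Algorithm 1, looking one step ahead (**Assumption 3**).

> **Algorithm 1:** LRTA\* with lookahead one
>
> For $t=0,1,\dots$, while $s_t\ne s_g$:
> 1. Choose $s_{t+1}\in N(s_t)$ with minimum $h_t$ value.
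> 2. Set $h_{t+1}(s_t)=1+h_t(s_{t+1})$, keeping all other values.

The agent's *route* $R_t$ is its path up to time $t$ with loops erased. Thus $R_0=(s_0)$. If $s_{t+1}$ is already on $R_t$, we obtain $R_{t+1}$ by deleting everything after it. Otherwise we append $s_{t+1}$.

Ties favor backtracking (**Assumption 4**): *if the predecessor $p$ of $s_t$ on $R_t$ attains the minimum in line 1, then $s_{t+1}=p$.* Other ties are broken arbitrarily. This is Sturtevant and Bulitko's schema $\tau$. They require a return to $p$ whenever the new value $1+\min_{z\in N(s_t)}h_t(z)$ exceeds $h_t(p)$, which for integers says exactly that $p$ attains the minimum.

We consider a single trial (**Assumption 5**). The agent reaches the goal at a finite time $T$ (Korf, 1990), which is its *travel cost*. We call $R=R_T$ the *final route*. Let $V(y)$ be the number of times $t<T$ with $s_t=y$, so that $T=\sum_y V(y)$. The agent *scrubs systematically* on a series of problems if $T\in\omega(|S|)$.

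We use the following standard properties of the update:

$$h_t \text{ stays consistent, and each update adds between } 0 \text{ and } 2 \text{ to the value of } s_t. \tag{1}$$

To check them, suppose $h_t$ is consistent and let $m=h_t(s_{t+1})$. The old value of $s_t$ lies in $[m-1,m+1]$ and its new value is $m+1$. Every neighbor of $s_t$ is within two edges of the minimizer $s_{t+1}$, so its value lies in $[m,m+2]$ and differs from $m+1$ by at most 1.

## 3. Related Work

Early analyses of LRTA\* bounded its travel from above by $O(|S|^2)$ (Ishida & Korf, 1991; Koenig & Simmons, 1993). Sturtevant, Bulitko, and Björnsson (2010) bounded from below the learning needed for convergence over repeated trials.

The first-trial theorem is due to Sturtevant and Bulitko (2014, 2016), and theirs is the only earlier proof we know. We take from them the tie-breaking schema, the cut-set measure of depth, the bound of 2 per update, and two ideas: the learned heuristic does not increase along the route, and consistency spreads a rise at one state to nearby states. We give a shorter derivation of the first idea and a more direct use of the second. None of their results is assumed.

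Describing a loop-erased path through last visits is a standard device in the study of loop-erased random walks (see, e.g., Lawler, 1998). We borrow this viewpoint and prove the one fact about it that we need.

## 4. Analysis

After an example, we prove a lemma about last departures (Section 4.2), bound the visits to each state (Section 4.3), and deduce the theorem (Section 4.4).

### 4.1 Intuition

Take a chain of states $0,\dots,6$ with start 0, goal 6 and initial heuristic $(0,1,2,3,2,1,0)$. The agent's path is

$$0,1,0,1,2,1,\mathbf{0},\mathbf{1},\mathbf{2},\mathbf{3},\mathbf{4},\mathbf{5},6,$$

with last departures in bold. At each bold state after 0, the agent declined to go back, although it would have done so on a tie. The state behind it was therefore strictly higher than the state ahead, and so at least as high as the value the agent wrote. Hence state 0 must finish at least as high as the ridge at state 3. This reasoning makes no use of the earlier moves.

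### 4.2 The Last Departure from a State

**Lemma 1 (Last Departure).** If $p$ immediately precedes $s\ne s_g$ on the final route, then $h_T(s)\le h_T(p)$.

**Proof.** Let $t$ be the last time with $s_t=s$. After time $t$ the state $s$ is never deleted from the route, since only another visit could restore it. So $R_t$ is an initial segment of every later route. In particular, $p$ is the predecessor of $s$ on $R_t$, and $s_{t+1}\ne p$. By Assumption 4, $h_t(s_{t+1})<h_t(p)$. Values are integers and never decrease, so

$$h_T(s)=1+h_t(s_{t+1})\le h_t(p)\le h_T(p). \qquad\square$$

### 4.3 A Lower Bound on the Visits to Each State

**Lemma 2 (Visits).** If $a$ comes before $b\neq s_g$ on the final route, then every state $y$ at distance $k$ from $a$ satisfies

$$V(y)\ \ge\ \frac{h_0(b)-h_0(a)}{2}-k .$$

**Proof.** By (1) and Lemma 1,

$$
\begin{aligned}
h_0(b)&\le h_T(b) &&\text{(values never decrease)}\\
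&\le h_T(a) &&\text{(Lemma 1 along the route)}\\
&\le h_T(y)+k &&\text{($h_T$ is consistent)}\\
&\le h_0(y)+2V(y)+k &&\text{(a visit adds at most 2)}\\
&\le h_0(a)+2V(y)+2k &&\text{($h_0$ is consistent).}\qquad\square
\end{aligned}
$$

### 4.4 Special Case: Polynomial State Spaces

Sturtevant and Bulitko measure the depth of a depression as follows. A *cut set* for a state $a$ is a set that contains neither $a$ nor $s_g$ and meets every path between them. The depth is

$$\Delta_h=\max_{a,\,C}\ \min_{b\in C}\ \bigl[h_0(b)-h_0(a)\bigr],$$

where $a$ ranges over the final route and $C$ over the cut sets for $a$. Let the pair $(s_\Delta,C)$ attain the maximum. The final route meets $C$ at some state $b$ after $s_\Delta$, so Lemma 2 gives

$$V(y)\ \ge\ \frac{\Delta_h}{2}-h^*(s_\Delta,y)\qquad\text{for all } y\in S. \tag{2}$$

The main theorem now follows by counting states.

**Corollary 1 (Systematic Scrubbing).** Fix constants $d\ge1$, $\gamma>0$ and $\xi\ge 1/2$. Consider a series of search problems, each solved under Assumptions 1–5, with state spaces $S_i$, travel costs $T_i$ and radii $r_i\to\infty$. Suppose that $|S_i|\in O(r_i^d)$ and that, in the $i$-th problem,

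- at least $\gamma k^{d-1}$ states lie at distance $k$ from $s_\Delta$, for each integer $1\le k\le r_i$;
- $\Delta_h/2\le r_i\le\xi\Delta_h$.

Then $\Omega(|S_i|)$ states are each visited $\Omega(r_i)$ times. Moreover, $T_i\in\Omega(r_i^{d+1})$, and therefore $T_i\in\omega(|S_i|)$.

**Proof.** Let $q=\lfloor\Delta_h/8\rfloor$, so that $q\in\Theta(r_i)$ and $2q\le r_i$. At least $\gamma q^d$ states lie at distances $q+1,\dots,2q$ from $s_\Delta$. By (2), each is visited at least $\Delta_h/2-2q\ge 2q$ times. Hence $T_i\ge 2\gamma q^{d+1}$. $\square$

### 4.5 Discussion

Corollary 1 contains Corollary 2 of Sturtevant and Bulitko (2016), with the same schema, depth and growth rate. Its hypotheses follow from their conditions (24)–(28) and local isotropy. Where they ask for exactly $\gamma k^{d-1}$ states at distance $k$, a lower bound suffices here. The constant in the travel bound does not depend on how the remaining ties are broken.

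Their bounds for arbitrary graphs also follow. The first three lines of the chain in Lemma 2, together with the consistency of $h_0$, give

$$h_T(y)-h_0(y)\ \ge\ \max\{0,\ \Delta_h-2h^*(s_\Delta,y)\}.$$

Summing over $y$ yields their bound (12) on total learning. By (2), $T$ is at least half of the same sum.

The proof also avoids two steps of the original that need extra care. The first is the replacement of a sum over states by an integral, which is only an approximation. The second is the equality $h_t(p)=1+h_t(s_t)$, from which their backtracking lemma starts. It holds when the agent has just arrived from its route predecessor $p$, but it can fail after a backtrack. For example, on a chain with initial values $(2,1,1,2,1,0)$, started at the left end, $h_3(p)=h_3(s_3)=2$. Lemma 1 never uses the old value of $s_t$, so it does not matter how the agent arrived.

## 5. Limits of the Theory

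Both Assumption 4 and the definition of $\Delta_h$ refer to the loop-erased route. The following examples, which are not part of the proof, show that neither can use the full path instead.

Take the chain $0,\dots,2n$ with $n\ge3$, goal $2n$ and $h_0(j)=\min\{j,2n-j\}$. From start 0 we have $s_\Delta=0$ and $\Delta_h=n$, so Corollary 1 with $d=1$ gives $T\in\Omega(n^2)$.

First, suppose that ties favor the state just left, in place of the route predecessor. The path begins $0,1,0,1,2$. On the first arrival at $j$, for $2\le j<n$, the states $j-2,\dots,j+1$ have values $j+2,\,j+1,\,j,\,j+1$. The agent moves to $j-1$, then $j$, then $j+1$, which reproduces the pattern one state further on. From $n$ it descends to the goal. Thus $T=4n-2$, and there is no systematic scrubbing.

Second, keep Assumption 4, start at $n$, and break the first tie to the left. The agent descends to 0 without changing any value. On the way back it meets a tie at each of $1,\dots,n-1$ and backtracks to the right. It then descends to the goal, so $T=3n$. The agent visited a state lying $n$ below the cut set $\{n\}$, but that state was erased from the route. The theorem would therefore be false if $\Delta_h$ were maximized over all visited states.

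## 6. Conclusions

The scrubbing theorem of Sturtevant and Bulitko follows from one observation: when the agent leaves a state of its final route for the last time, it finds a neighbor strictly better than that state's predecessor. Consistency turns this into a lower bound on the visits to every nearby state.

Tie breaking and integrality enter only in the last two sentences of the proof of Lemma 1. To extend the theorem to other schemas, such as random tie breaking, it would be enough to bound the number of last departures that pass over a tied predecessor by a fixed fraction, less than one, of $\Delta_h$. We leave this question open.
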